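# Growth Functions for Constraint Classification with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Har-Peled, Roth and Zimak bounded the growth function of linear sorting functions, with $k$ classes in $\mathbb R^d$, by $kd\log(emk/d)$. They used this one bound for multiclass, multilabel and ranking problems. We determine how far it can be improved. As $k$ and $d$ tend to infinity, uniformly over $m\ge 2kd$, the growth function is $(1+o(1))\,kd\log(\kappa m/kd)$. Here $\kappa$ is $\sqrt k$ for winner-take-all, $\sqrt{l(k-l)}$ for the set of the $l$ best classes, $\sqrt{kl^3}$ for their ordered list, and $k^2$ for the full ranking. The lower bounds all come from one example on the moment curve. The matching upper bounds hold for every sample.

## 1 Introduction

A linear sorting function assigns the score $w_a\cdot x$ to each of $k$ classes and ranks the classes by score. Most applications report only part of the ranking, such as the winner, the $l$ best classes, or a short ordered list. Constraint classification [HRZ02] treats these tasks together. Its distribution independent bounds rest on a single estimate [HRZ02, Lemma 3]: the logarithm of the number of prediction vectors on $m$ examples in $\mathbb R^d$ is at most $kd\log(emk/d)$. This estimate does not depend on how much of the ranking is reported.

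For two classes, the count goes back to Cover [Cov65]. For winner-take-all (WTA), the best upper bound we know is
$$\sum_{i\le kd}\binom mi(k-1)^i$$
prediction vectors, which gives $kd\log(em/d)$. It follows from the count of regions of maxout layers by Montúfar, Ren and Zhang [MRZ22]. The optimal multiclass Sauer lemma [HMMS26] has the same form. Both results are sharp for the general families they cover, so an improvement has to use the fact that each class has its own weights.

Less is known from below. The Natarajan dimension of WTA has been computed exactly for distinct weight vectors [LL26], but it certifies only about $2^{kd}$ prediction vectors. Alon and Onn [AO99] counted separable partitions on the moment curve. Aviran and Onn [AO02] used that curve to obtain roughly $m^{kd/2}$ WTA partitions for fixed $k$ and $d$.

We find the leading term of the growth function for large $k$ and $d$ and all $m\ge2kd$. For full rankings, the bound of [HRZ02] is asymptotically optimal. For WTA the answer is $kd\log(m/(d\sqrt k))$. When $m=k^{1+o(1)}d$, this is a quarter of the bound of [HRZ02] and half of the bound from [MRZ22]. Multilabel outputs and ordered lists lie in between, and we settle them for every $l$.

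Section 2 states the result. Section 3 constructs the example, and Section 4 proves the upper bound. The square root in the answer comes from the Upper Bound Theorem for polytopes [McM70, Sei95], applied by the sampling method of Clarkson and Shor [CS89]. That method needs fixed hyperplanes, whereas the threshold between the $l$ best classes and the rest moves with the weights. Most of Section 4 is spent showing that this threshold need only be recorded on a small fraction of the examples.

## 2 Learning Problems

Logarithms are natural and $[k]=\{1,\dots,k\}$. A ranking is a list $\pi=(\pi_1,\dots,\pi_k)$ of the classes, best first, and $\mathrm{top}_j(\pi)=\{\pi_1,\dots,\pi_j\}$. For $W=(w_1,\dots,w_k)\in\mathbb R^{kd}$, the linear sorting function $h_W(x)$ lists the classes by decreasing $w_a\cdot x$. Ties go to the smaller index.

**Definition 1 (Output Rule)** An *output rule* is a nonconstant function $\phi$ on rankings that treats the classes alike: whether $\phi(\pi)=\phi(\pi')$ is unaffected by renaming the classes in both rankings.

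A position $j<k$ is a *cut* of $\phi$ if exchanging $\pi_j$ and $\pi_{j+1}$ changes $\phi(\pi)$. By symmetry, this does not depend on $\pi$. The *bucket rule* with nonempty cut set $J$ is
$$\phi_J(\pi)=(\mathrm{top}_j(\pi))_{j\in J}.$$

For example, let $k=4$ and $J=\{1,3\}$. On the ranking $(2,3,1,4)$, the bucket rule reports the partial order with 2 first, 4 last, and 1 and 3 incomparable. The parity of $\pi$ is also an output rule, and every position is one of its cuts.

**Definition 2 (Growth Function)** Let $\mathcal N_\phi(x_1,\dots,x_m)$ be the number of *prediction vectors* $(\phi(h_W(x_i)))_{i\le m}$ as $W$ ranges over $\mathbb R^{kd}$. The growth function $\mathcal G_\phi(m)$ is the maximum of $\log\mathcal N_\phi$ over all samples of size $m$ in $\mathbb R^d$.

**Observation 3** If $\phi$ has cut set $J$, then $\mathcal G_\phi\le\mathcal G_{\phi_J}$. Indeed, two rankings with the same value of $\phi_J$ are connected by adjacent exchanges at positions outside $J$, so they have the same value of $\phi$.

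For a cut set $J$, put
$$\kappa=\sum_{j\in J}\sqrt{j(k-j)},\qquad \bar\kappa=|J|\max_{j\in J}\sqrt{j(k-j)}.$$

**Theorem 4.** *For every $0<\eta<1$ there is a $k_0$ with the following property. Let $k\ge k_0$, $d\ge1$ and $m\ge2kd$, and let $\phi$ be an output rule with cut set $J$.*

*(a) Suppose that $\phi$ is a bucket rule and $d\ge k_0$, or that $d\ge k_0\log k$ and $m\ge5kd\log k$. Then*
$$\mathcal G_\phi(m)\ge(1-\eta)\,kd\log\frac{\kappa m}{kd}.$$

*(b) With no further assumption,*
$$\mathcal G_\phi(m)\le kd\log\frac{\bar\kappa m}{kd}+\eta\,kd\log k.$$

Since $\kappa\ge\sqrt{k-1}$ and $m\ge 2kd$,
$$\log\frac{\kappa m}{kd}\ge\frac12\log k. \tag{1}$$
The two bounds therefore agree asymptotically whenever $\bar\kappa\le k^{o(1)}\kappa$. For each bucket rule in Table 1, a constant fraction of the terms of $\kappa$ are within a constant factor of the largest, so $\bar\kappa=O(\kappa)$.

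| Problem | Cuts | Order of $\kappa$ and $\bar\kappa$ | $\mathcal G_\phi(m)/kd$ |
|---|---|---|---|
| multiclass (WTA) | $\{1\}$ | $\sqrt k$ | $\log\big(\frac md\cdot\frac1{\sqrt k}\big)$ |
| $l$-multilabel | $\{l\}$ | $\sqrt{l(k-l)}$ | $\log\big(\frac md\cdot\frac{\sqrt{l(k-l)}}k\big)$ |
| ordered top $l$ | $\{1,\dots,l\}$ | $\sqrt{kl^3}$ | $\log\big(\frac md\sqrt{l^3/k}\big)$ |
| $r$ grades of equal size | multiples of $k/r$ | $rk$ | $\log\big(\frac md\cdot r\big)$ |
| ranking, constraint | $\{1,\dots,k-1\}$ | $k^2$ | $\log\big(\frac md\cdot k\big)$ |

**Table 1.** Growth functions up to a factor $1+o(1)$ as $\min(k,d)\to\infty$. The estimates are uniform over $m\ge2kd$, over $1\le l<k$, and over divisors $r\ge2$ of $k$.

Under the second set of assumptions in (a), the last row also applies to parity. In that range, a single bit of the ranking has asymptotically the same growth function as the whole ranking.

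## 3 Lower Bound

We place the examples on the moment curve, so that scores become polynomials in a time variable. A few classes keep constant scores. The others pass above and below them according to a script, which can be read back from the predictions. Throughout this section $k$ is large.

### 3.1 Scripts

We may assume that the cuts $j\le k/2$ contribute at least half of $\kappa$. Otherwise, carry out the construction for the cuts $k-j$ and negate the weights. This reverses all rankings, because the construction has no ties.

Partition the integers in $[1,k/2]$ into at most $3\log k$ intervals, each of which lies in a range $[2^i,2^{i+1})$ and has at most $k/\log k$ elements. Let $J'$ be the set of cuts in the interval that contributes most to $\kappa$. Put
$$u=\min J',\qquad p=\max J'-u+1,\qquad n=k-p.$$
All members of $J'$ are less than $2u$, and $u-1+p\le k/2$. Hence
$$|J'|\sqrt{2uk}\ge\frac{\kappa}{6\log k},\qquad n\ge k-\frac k{\log k},\qquad n\ge2(u-1). \tag{2}$$

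Call $p$ of the classes *pivots* and the other $n$ classes *movers*. Number each kind from 1. A mover is either *up* or *down*, and a *move* changes the state of one mover. Initially a fixed set $A_0$ of $u-1$ movers is up.

A *round* is a sequence of $2n$ moves, alternately upward and downward, in which every mover moves exactly twice. After a round, the set of movers that are up is again $A_0$.

**Lemma 1.** *There are at least $(nu/15)^n$ rounds.*

*Proof.* Write $v=u-1$. For the upward moves, take the movers outside $A_0$ in any order, followed by the members of $A_0$ in any order. This gives $(n-v)!\,v!\ge n!/2^n\ge(n/2e)^n$ choices.

Let the first $v$ downward moves be made by the members of $A_0$, in any order. Since $n\ge2v$, they are all down before any of them has to return. Each later downward move is made by any mover outside $A_0$ that is currently up. There are $u$ candidates for each of the next $n-2v$ downward moves, and $v,v-1,\dots,1$ candidates for the last $v$.

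The downward moves thus offer $(v!)^2u^{n-2v}\ge(u/e)^n$ choices, where we used $v!\ge((v+1)/e)^v$. Finally, $2e^2<15$. ∎

**Definition 5 (Script)** Fix an integer $3\le d_0\le d$, put $T=2n\lfloor(d_0-1)/2\rfloor$, and fix an integer $M\ge T$. A *script* consists of:

- $\lfloor(d_0-1)/2\rfloor$ consecutive rounds, which contain $T$ moves in all;
- strictly increasing times for these moves, taken from $\{2,4,\dots,2M\}$;
- a cut from $J'$ for each move.

By Lemma 1, (2), and the inequalities $T\le kd$ and $n\ge k/2$, the number of scripts is at least
$$\binom MT\Big(\frac{nu}{15}\Big)^{T/2}|J'|^T\ \ge\ \Big(\frac{M\kappa}{50\,kd\log k}\Big)^T. \tag{3}$$

### 3.2 Transformation to Weights

**Lemma 2.** *For every script there are $k$ score polynomials of degree less than $d_0$ with the following properties at each time $t\in\{1,\dots,2M+1\}$.*

1. *A mover that does not move at time $t$ is above all pivots if it is up, and below all pivots if it is down.*
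2. *If a move with cut $j$ occurs at time $t$, then its mover is in position $j$ and pivot $j-u+1$ is in position $j+1$. Their scores differ by $1/3$.*
3. *Every other pair of scores differs by at least $2/3$.*

*Proof.* Give pivot $i$ the constant score $-i$. Let $E_a$ be the set of times at which mover $a$ moves, so $|E_a|\le d_0-1$. Let $I_a$ be the polynomial of degree less than $|E_a|$ that takes the value $-(j-u+1)+1/3$ at each such time, where $j$ is the cut of that move. Give mover $a$ the score
$$I_a(t)\pm\Lambda^a\prod_{\tau\in E_a}(\tau-t),$$
with the plus sign exactly when $a\in A_0$.

At a time outside $E_a$, the second term is positive if $a$ is up and negative if it is down. For large $\Lambda$, the scores of the movers that are not moving have absolute value at least $p+1$, and any two of them differ by at least 1. This proves properties 1 and 3.

When a move occurs, exactly $u-1$ other movers are up. The moving class is preceded by these and by $j-u$ pivots, which proves property 2. ∎

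*Proof of Theorem 4(a).* First let $\phi$ be a bucket rule. Take $d_0=d$ and $M=\lfloor(m-1)/2\rfloor$. Then $M\ge kd-1\ge T$ and $M\ge m/3$. Use the examples
$$x_t=(1,t,\dots,t^{d_0-1}),\qquad t=1,\dots,2M+1,$$
and let the weights be the coefficients of the polynomials in Lemma 2.

At an odd time, the movers in $\mathrm{top}_u$ are exactly those that are up. Since $u\in J$, the predictions at odd times reveal all moves and their times. At the time of a move, its cut is the least $j\in J$ for which $\mathrm{top}_j$ contains the mover. Thus different scripts give different prediction vectors.

Now let $\phi$ be any output rule. Put $\beta=\lceil\log_2k\rceil$, $d_0=d-2\beta$ and $M=\lfloor m/(2\beta+1)\rfloor$. Then $M\ge m/(5\log k)\ge T$. For each even $t\le2M$, use the example $(x_t,0)$ and the $2\beta$ examples $(x_t,e_i)$, where the $e_i$ are the unit vectors of $\mathbb R^{2\beta}$.

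For $i\le\beta$, give a mover weight $-1/2$ in new coordinate $i$ if the $i$-th binary digit of its number is 1. Give a pivot weight $1/2$ in new coordinate $\beta+i$ if the $i$-th digit of its number is 1. All other new weights are zero.

Passing from $(x_t,0)$ to $(x_t,e_i)$ changes each score difference by at most $1/2$. Hence only the pair in property 2 can change order, and it does so exactly when the corresponding digit is 1. That exchange takes place at a cut, so it changes the output. Comparing outputs therefore reveals whether a move occurs at time $t$, and if so, its mover and its pivot. Again the predictions determine the script.

In both cases we used at most $m$ examples, and $M\ge m/(5\log k)$. By (3),
$$\mathcal G_\phi(m)\ge T\Big(\log\frac{\kappa m}{kd}-2\log\log k-\log250\Big).$$
We also have $T\ge k(1-1/\log k)(d_0-2)$. Together with (1), this proves (a) when $k_0$ is large. ∎

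### 3.3 Comparison to "One vs. All"

For WTA, the first construction has $u=p=1$. A mover wins exactly when its score exceeds that of the single pivot. In every prediction vector we constructed, each class other than the pivot is therefore linearly separable from the rest.

WTA can fit samples on which one-versus-all training fails [HRZ02, Theorem 10]. By Theorem 4(b), this advantage does not affect the leading term of the growth function in the range of Table 1. One-versus-all with a default class already attains it.

## 4 Upper Bound

Throughout this section $K=kd$.

### 4.1 Preliminaries

We need two known tools, and include proofs to make the dependence on the dimension explicit. The first combines least-norm compression, used for multiclass learning in [DS14], with the sampling lemma of [GW01].

**Lemma 3.** *Consider finitely many closed polyhedra in $\mathbb R^D$ with a common point. For a subfamily $S$, let $z(S)$ be the point of least norm in its intersection.*

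1. *Every $S$ has a subfamily $S'$ with $|S'|\le D$ and $z(S')=z(S)$.*
2. *If $S$ contains each polyhedron independently with probability $\delta$, then the expected number of polyhedra that do not contain $z(S)$ is at most $D/\delta$.*

*Proof.* The optimality conditions express $z(S)$ as a nonnegative combination of inward normals of tight inequalities. By Carathéodory's theorem for cones, $D$ normals suffice. This proves part 1.

Call $C\in S$ *essential* if deleting it changes $z(S)$. Every essential polyhedron belongs to $S'$, so there are at most $D$ of them. Let $p_C$ be the probability that $z(S\setminus\{C\})\notin C$. Then $C$ is essential with probability $\delta p_C$, and it fails to contain $z(S)$ with probability $(1-\delta)p_C$. Summing over $C$ proves part 2. ∎

The second tool is the bound of Clarkson and Shor [CS89], with Seidel's argument [Sei95] for the vertices of a polyhedron.

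**Lemma 4.** *Let $1\le D\le N_+\le N$, and let $E$ be a family of at most $N$ affine functions on $\mathbb R^D$. Among the sets $\{f\in E:f(z)>0\}$, $z\in\mathbb R^D$, at most*
$$\big(36\sqrt{NN_+}/D\big)^D$$
*have size at most $N_+$.*

*Proof.* Choose a point $z$ for each set to be counted. Add negative constant functions if necessary, so that $|E|\ge D$. Subtract a small constant from all functions and perturb them into general position, without changing the chosen sets. Each set now belongs to an open cell of the arrangement. That cell has a vertex at which at most $N_+$ functions are positive; call such vertices *low*. Each vertex touches $2^D$ cells.

For $S\subseteq E$, consider the polyhedron $\{z:f(z)\le0\text{ for all }f\in S\}$. Fix a generic linear functional. At any vertex, it is a combination of the gradients of the $D$ vanishing functions, with nonzero coefficients. The vertex is its unique maximizer on the face where the functions with negative coefficients vanish. It is also its unique minimizer on the face where those with positive coefficients vanish. One of these two sets of functions has size at most $D/2$. So the number of vertices is at most twice the number of subsets of $S$ of size at most $D/2$.

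Put each function in $S$ independently with probability $\alpha=D/(2N_+)\le 1/2$. The expected number of vertices is at most
$$2\sum_{i\le D/2}\frac{(N\alpha)^i}{i!}\le2\Big(\frac{eN}{N_+}\Big)^{D/2}.$$
A low vertex is a vertex of the polyhedron with probability at least $\alpha^D(1-\alpha)^{N_+}\ge(\alpha/e)^D$. The number of sets is therefore at most $2(4e^{3/2}\sqrt{NN_+}/D)^D$, and $8e^{3/2}<36$. ∎

### 4.2 Reduction to $kd$ Queries

**Definition 6 (Query, Labeling)** A *query* $q$ consists of an integer $j_q\ge1$ and scores
$$s_{qa}(W)=w_a\cdot x_q+\xi_{qa},\qquad a\in[k],$$
where $x_q\in\mathbb R^d$ and the numbers $\xi_{qa}$ are fixed.

For a finite set $Q$ of queries and $Y\subseteq Q\times[k]$, write $Y_q=\{a:(q,a)\in Y\}$. We call $Y$ a *labeling* of $Q$ if it has a *witness* $W$: at every query, the scores under $W$ differ pairwise by at least 1, and $Y_q$ consists of the $j_q$ highest classes.

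For $Q'\subseteq Q$ and $G\subseteq[k]$, write $Y[Q',G]=Y\cap(Q'\times G)$ and $Y[Q']=Y[Q',[k]]$. For a family $\mathcal F$ of sets, $\mathcal F[Q',G]$ is the family of their distinct restrictions.

**Theorem 7.** *For every $\eta>0$, the following holds for all sufficiently large $k$, all $d\ge1$ and all $1\le L\le k$. A set of at most $K$ queries, each with $j_q\le L$, has at most $(kL)^{K/2}k^{\eta K}$ labelings.*

*Proof of Theorem 4(b), assuming Theorem 7.* By Observation 3, it suffices to treat $\phi_J$. Make one query for each example $x_i$ and each cut $j\in J$. If $j\le k/2$, give it the scores $w_a\cdot x_i-a$ and put $j_q=j$. Otherwise negate these scores and put $j_q=k-j$.

After $W$ is multiplied by a large constant, the scores $w_a\cdot x_i-a$ differ pairwise by at least 1, and their order is $h_W(x_i)$. Thus different prediction vectors give different labelings of the $m|J|$ queries.

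Given a labeling $Y$, associate with each query the polyhedron
$$\{W:s_{qa}(W)-s_{qa'}(W)\ge1\text{ for all }a\in Y_q,\ a'\notin Y_q\}.$$
The least-norm point of their intersection determines $Y$. By Lemma 3, that point is determined by some set $Q$ of $K$ queries together with $Y[Q]$. Apply Theorem 7 with $\eta/2$ and $L=\max_{j\in J}\min(j,k-j)$. The number of prediction vectors is at most
$$\binom{m|J|}K(kL)^{K/2}k^{\eta K/2}\le\Big(\frac{e\sqrt2\,\bar\kappa m}{K}\Big)^Kk^{\eta K/2}.$$
This proves (b) once $k^{\eta/2}\ge e\sqrt2$. ∎

It remains to prove Theorem 7. Fix $Q$ with $|Q|\le K$, and a small $\delta>0$ whose reciprocal is an integer. Put $b=3/\delta^2$.

### 4.3 Sketches

The first step shows that a small fraction of the queries determines a labeling up to a bounded number of classes per query.

**Lemma 5.** *Every labeling $Y$ can be assigned a* sketch *$(Q_0,Q_1,Y[Q_1])$, with $Q_0\subseteq Q_1\subseteq Q$ and $|Q_1|\le5\delta K$, so that labelings $Y,Y'$ with the same sketch satisfy $|Y_q\triangle Y'_q|\le b$ for every $q$.*

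*Proof.* For $Q_0\subseteq Q$ and $G\subseteq[k]$, let $W^G\in\mathbb R^{|G|d}$ be the least-norm weights for the classes in $G$ that satisfy
$$s_{qa}-s_{qa'}\ge1\qquad\text{for all }q\in Q_0,\ a\in G\cap Y_q,\ a'\in G\setminus Y_q.$$
A witness of $Y$ shows that these constraints are feasible. The point $W^G$ depends only on $G$, $Q_0$ and $Y[Q_0]$.

Let $G$ contain each class independently with probability $\delta^2$. Call a set $S$ of $j_q$ classes *plausible at $q$* if, with probability at least $3/4$, the weights $W^G$ put all of $G\cap S$ strictly above all of $G\setminus S$ at $q$.

Suppose that $S$ and $S'$ are both plausible at $q$, and let $t=|S\setminus S'|=|S'\setminus S|$. Both separations hold with probability at least $1/2$. When they do, $G$ cannot meet both $S\setminus S'$ and $S'\setminus S$. Hence $1/2\le2e^{-\delta^2t}$, which gives $|S\triangle S'|=2t\le b$.

Now let $Q_0$ contain each query independently with probability $\delta$. For fixed $G$, Lemma 3 shows that $W^G$ fails to separate $G\cap Y_q$ from $G\setminus Y_q$ at no more than $|G|d/\delta$ queries in expectation. The average of this bound over $G$ is $\delta K$. So the expected number of queries at which $Y_q$ is not plausible is at most $4\delta K$.

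Let $Q_1$ consist of these queries and $Q_0$. Some choice of $Q_0$ gives $|Q_1|\le5\delta K$. Two labelings with the same sketch agree on $Q_1$ and have the same plausible sets. Outside $Q_1$, both are plausible at every query. ∎

### 4.4 Mixing

Labelings with a common sketch can still differ on every query. We now move these differences onto a few queries while keeping nearly all the entropy. To do so, we let different groups of classes follow different labelings. The distinction between popular and rare elements in the proof is in the spirit of work on sunflowers [ALWZ21].

**Lemma 6.** *There is an integer $g$, depending only on $\delta$, such that the following holds when $k$ is sufficiently large in terms of $\delta$. Let $\mathcal F$ be a nonempty family of subsets of $Q\times[k]$, each of size at most $bK$. Then there are $Q_2\subseteq Q$ with $|Q_2|\le2\delta K$ and a partition $\Pi$ of $[k]$ into at most $g$ groups such that*
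$$|\mathcal F|\le k^{\delta K}\prod_{G\in\Pi}|\mathcal F[Q_2,G]|.$$

*Proof.* Let $H$ denote entropy, and put $H_0=\log|\mathcal F|$. Since $3\le b\le k$, we have $|\mathcal F|\le(ek/b)^{bK}$, and so $H_0\le bK\log k$.

A *state* consists of a set $Q'\subseteq Q$, a partition $\Pi$ of $[k]$, and a random set $\Delta\subseteq Q'\times[k]$. We require that $\Delta[Q',G]\in\mathcal F[Q',G]$ always holds, for every $G\in\Pi$. In any state, every $Q_2\subseteq Q'$ satisfies
$$H(\Delta[Q_2])\le\sum_{G\in\Pi}\log|\mathcal F[Q_2,G]|. \tag{4}$$
Define the potential of a state by
$$\Psi=|Q'|+\mathbb E|\Delta|+\lambda\,(H_0-H(\Delta)),\qquad\lambda=\frac{b+1}{\delta\log k}.$$
Start with $Q'=Q$, a single group, and $\Delta$ uniform on $\mathcal F$. Then $\Psi\le(b+1)K$, and each step will decrease $\Psi$.

*Stopping.* We stop in either of two cases.

- If $|Q'|\le2\delta K$, take $Q_2=Q'$. The bound on $\Psi$ gives $H(\Delta)\ge H_0-\delta K\log k$, and (4) proves the lemma.
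- If $H(\Delta)\ge H_0/\delta$, split $Q'$ into $1/\delta$ parts of size at most $\delta K+1\le2\delta K$. By subadditivity, some part $Q_2$ has $H(\Delta[Q_2])\ge H_0$, and again (4) proves the lemma.

In any other state, $\lambda H(\Delta)\le b(b+1)K/\delta^2$. With $B=(b+1)(1+b/\delta^2)$, it follows that
$$\mathbb E|\Delta|\le BK,\qquad -BK\le\Psi\le BK. \tag{5}$$

*One step.* Put
$$\theta=\frac{\delta}{2B},\qquad\nu=\frac{4B}{\delta},\qquad\gamma=2^{-\nu-1}\delta.$$
Let $\Theta$ be the set of pairs $(q,a)$ that belong to $\Delta$ with probability at least $\theta$. By (5), $|\Theta|\le BK/\theta$.

Let $\Delta'$ be an independent copy of $\Delta$, and let $A$ be an independent, uniformly random subset of $[k]$. Define
$$\Delta''=\Delta[Q',A]\cup\Delta'[Q',[k]\setminus A],\qquad Q''=\{q\in Q':\Delta''_q\not\subseteq\Theta_q\}.$$

The expected size of $(\Delta\cap\Delta')\setminus\Theta$ is at most $\theta BK=\delta K/2$. The expected number of queries with $|\Delta_q|+|\Delta'_q|>\nu$ is at most $2BK/\nu=\delta K/2$. Since $|Q'|>2\delta K$, in expectation at least $\delta K$ queries of $Q'$ satisfy both
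$$\Delta_q\cap\Delta'_q\subseteq\Theta_q\qquad\text{and}\qquad|\Delta_q|+|\Delta'_q|\le\nu.$$
For each of them, $\Delta''_q=\Delta_q\cap\Delta'_q$ with probability at least $2^{-\nu}$ over $A$, and then $q\notin Q''$. Therefore
$$\mathbb E|Q''|\le|Q'|-2\gamma K.$$

For fixed $A$, the two parts of $\Delta''$ are independent, and each has the distribution of the corresponding part of $\Delta$. Hence $\mathbb E|\Delta''|=\mathbb E|\Delta|$ and $H(\Delta''\mid A)\ge H(\Delta)$.

Let $Z=(Q'',\Delta''\cap\Theta)$. It takes at most $2^{K+|\Theta|}$ values and determines $\Delta''$ outside $Q''$. Consequently
$$H(\Delta''[Q'']\mid A,Z)\ge H(\Delta)-(1+B/\theta)K.$$

Each value of $(A,Z)$ gives a new state. It consists of $Q''$, the refinement of $\Pi$ by $A$, and the conditional distribution of $\Delta''[Q'']$. The requirement on restrictions holds because $\Delta''$ agrees with $\Delta$ or with $\Delta'$ on each new group. The average potential of these states is at most
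$$\Psi-2\gamma K+\lambda(1+B/\theta)K.$$
For large $k$ this is at most $\Psi-\gamma K$. We pass to a state whose potential is no larger than the average.

By (5), the process stops within $2B/\gamma+1$ steps. Each step at most doubles the number of groups, so $g=2^{\lceil2B/\gamma\rceil+1}$ suffices. ∎

### 4.5 Counting Labelings

*Proof of Theorem 7.* Let $\mathcal Y$ be the set of labelings of $Q$. Fix a witness and a sketch for each of them. Take $g$ from Lemma 6 and put $\varepsilon=\delta/g$.

*Step 1: reference classes.* Let $R$ contain each class independently with probability $\varepsilon$. For a labeling $Y$ and a query $q$, define two *references* using the witness of $Y$. The class $\rho_q^+$ is the lowest in $R\cap Y_q$, and $\rho_q^-$ is the highest in $R\setminus Y_q$. Either may be undefined. The *window* of $q$ is
$$U_q=\{a:s_{q\rho_q^-}<s_{qa}\le s_{q\rho_q^+}\},$$
where an inequality with an undefined reference is omitted. Classes above the window belong to $Y_q$, and classes below it do not.

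Scan outward from the boundary of $Y_q$ in each direction until a member of $R$ is met. This shows that $\mathbb E|U_q|\le2/\varepsilon$. By Markov's inequality, the conditions
$$|R|\le4\varepsilon k,\qquad\sum_q|U_q|\le8K/\varepsilon \tag{6}$$
hold together with probability at least $1/2$. Fix an $R$ for which they hold for at least half of the labelings, and call those labelings *good*.

*Step 2: fixing the references within a sketch.* The references are determined by the order of $R$ at each query and the numbers $|R\cap Y_q|$. By Lemma 5, for a given sketch these numbers have at most $(2b+1)^K$ possibilities.

The orders are determined by the signs of at most $Kk^2$ affine functions of $|R|d\le4\delta K$ variables. If $R$ is empty there is nothing to count. Otherwise, Lemma 4 with $N=N_+=Kk^2$ bounds the number of possibilities by $(36k^3)^{|R|d}\le k^{16\delta K}$.

For each sketch $\sigma$ of a good labeling, choose a largest family $\mathcal F_\sigma$ of good labelings that have sketch $\sigma$ and share all their references. Then
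$$|\mathcal Y|\le2(2b+1)^Kk^{16\delta K}\sum_\sigma|\mathcal F_\sigma|. \tag{7}$$

*Step 3: passing to few queries.* Fix $Y^0\in\mathcal F_\sigma$. By Lemma 5, the sets $Y\triangle Y^0$ with $Y\in\mathcal F_\sigma$ have size at most $bK$, so Lemma 6 applies to them. Taking symmetric differences with $Y^0$ does not change the number of restrictions. We obtain $Q_2$ and $\Pi$, depending on $\sigma$, such that
$$|\mathcal F_\sigma|\le k^{\delta K}\prod_{G\in\Pi}|\mathcal F_\sigma[Q^*,G]|,\qquad Q^*=Q_1\cup Q_2. \tag{8}$$
Here $|Q^*|\le7\delta K$.

The *type* of $\sigma$ consists of $Q_0$, $Q_1$, $Q_2$, $\Pi$, and the references of $\mathcal F_\sigma$ on $Q^*$ only. The number of types is at most
$$8^Kg^k(k+1)^{14\delta K}. \tag{9}$$

Fix a type. For $G\in\Pi$, let $\mathcal A_G$ be the family of restrictions $Y[Q^*,G]$ of all good labelings that have the prescribed references on $Q^*$.

For each sketch of this type, the Cartesian product of the families $\mathcal F_\sigma[Q^*,G]$ lies in the product of the families $\mathcal A_G$. Every element of the smaller product agrees with $\sigma$ on $Q_1\times[k]$. Different sketches of the same type differ there, so their products are disjoint. Thus
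$$\sum_{\sigma\text{ of this type}}\ \prod_{G\in\Pi}|\mathcal F_\sigma[Q^*,G]|\le\prod_{G\in\Pi}|\mathcal A_G|. \tag{10}$$

*Step 4: counting one group.* Consider the functions $s_{qa}-s_{q\rho}$, where $q\in Q^*$, $a\in G$, and $\rho$ is a reference of $q$. The type fixes these functions. There are at most $2kK$ of them, and they depend on $D=|G\cup R|d\le K$ variables.

Put $c=10/\varepsilon$. At the witness of a labeling that contributes to $\mathcal A_G$, the number of positive functions is at most
$$\sum_q(2j_q+|U_q|)\le cLK.$$
Apply Lemma 4 with $N=ckK$ and $N_+=cLK$. Since $(x/D)^D\le e^x$ for $x>0$, the number of possible sets of positive functions is at most
$$\big(36cK\sqrt{kL}/D\big)^D\le(kL)^{D/2}e^{36cK}.$$

Such a set determines the windows within $Q^*\times G$, and it determines $Y[Q^*,G]$ outside them. By (6), there are at most $2^{8K/\varepsilon}\le e^{cK}$ ways to fill the windows. So
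$$|\mathcal A_G|\le(kL)^{(|G|+|R|)d/2}e^{37cK}.$$
Multiply over the groups, using $g|R|d\le4\delta K$ and $L\le k$:
$$\prod_{G\in\Pi}|\mathcal A_G|\le(kL)^{K/2}k^{4\delta K}e^{37cgK}. \tag{11}$$

Combining (7) through (11) gives
$$|\mathcal Y|\le C^Kk^{35\delta K}(kL)^{K/2},$$
where $C$ depends only on $\delta$. Choose $\delta\le\eta/36$, and then take $k$ large enough for Lemma 6 and for $k^\delta\ge C$. ∎

This completes the proof of Theorem 4.

### 4.6 Generalization Bounds

**Corollary 1.** *Fix $0<\eta<1$, and let $k\ge k_0$ and $m\ge kd$. Suppose that the error on an example depends only on its label and the output of $\phi$. Then, in Theorems 14 and 15 of [HRZ02], the quantity $kd\log(2emk/d)$ can be replaced by*
$$kd\log\frac{2\bar\kappa m}{kd}+\eta\,kd\log k.$$

*Proof.* The proofs of those theorems use the hypothesis class only through the number of error vectors on $2m$ examples. This is at most the number of prediction vectors, which Theorem 4(b) bounds. ∎

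**Observation 8** For the problems of Table 1, Theorem 4(a) shows that no count of prediction vectors can reduce this quantity by a further constant factor as $k,d\to\infty$. This is a limit on the method of [HRZ02]. It is not a lower bound on sample complexity, since particular algorithms can do better through compression [DS14].

## 5 Conclusions

For large $k$ and $d$ and $m\ge2kd$, we have found the leading term of the growth function for every $k$-class hypothesis class listed in [HRZ02]. The bound given there is asymptotically exact for rankings. For the other problems, the possible improvement is governed by the positions at which the output cuts the ranking. When $m=k^{1+o(1)}d$, the predictions on a worst-case sample carry about $\frac12\log_2k$ bits per weight for WTA, $\frac12\log_2(kl^3)$ for an ordered list of $l$ classes, and $2\log_2k$ for a full ranking.

Two gaps remain. First, our bounds can differ in the leading term when $\bar\kappa/\kappa$ is a positive power of $k$, as for a long ordered list reported together with the top half of the classes. We expect $\kappa$ to be correct there too, but have not proved it. Second, Lemma 6 makes $k_0$ very large, so the upper bound is an asymptotic statement and gives no useful numbers for moderate $k$.
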